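# Regression with additional errors in the variables without a Lipschitz condition on the function class

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression estimation from a sample in which both variables carry additional errors, with the $L_2$ error under the design measure as criterion. The known bound for least squares estimates multiplies the errors in the design by the largest Lipschitz constant in the function class. For a modified least squares estimate we prove an oracle inequality that contains this bound, needs no continuity of the class, and holds under a weaker entropy condition. If the design measure is known up to a constant factor, the cost of the errors in the design reduces to a $K$-functional of the regression function alone. This cost is optimal for every bounded regression function and every atomless design measure. Neither estimate uses the size of the errors. As an application we determine the minimax rates for first order Sobolev classes.

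*AMS classification:* Primary 62G08; secondary 62C20, 62G35.

*Key words and phrases:* adaptation, errors in variables, $K$-functional, least squares estimates, minimax rate, oracle inequality.

## 1 Introduction

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$, where $n\ge2$. Write $\mu$ for the law of $X$ and $m(x)=\mathbf E\{Y|X=x\}$. An estimate $m_n$ of $m$ is judged by its $L_2$ error $\int|m_n-m|^2d\mu$; see Györfi et al. (2002) for background.

Suppose that only perturbed data $(\bar X_1,\bar Y_1),\dots,(\bar X_n,\bar Y_n)$ are available. The perturbations may be biased and dependent. We make two assumptions.

**(A1)** $|m|\le\beta$, and $\mathbf E\{e^{t(Y-m(X))}|X\}\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$.

**(A2)** Given $(X_1,\dots,X_n)$, the vectors $(Y_1,\dots,Y_n)$ and $(\bar X_1,\dots,\bar X_n)$ are independent.

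The size of the errors is measured by

$$\varepsilon_q=\Big(\frac1n\sum_{i=1}^n|X_i-\bar X_i|^q\Big)^{1/q},\qquad \eta_q=\Big(\frac1n\sum_{i=1}^n|Y_i-\bar Y_i|^q\Big)^{1/q},$$

with maxima for $q=\infty$.

This is the model of Fromkorth and Kohler (2009), who built on Kohler (2006) and Kohler and Mehnert (2009). They consider a class $\mathcal F$ in which every function has Lipschitz constant at most $L_n$. They show that the $L_2$ error of the least squares estimate is

$$O_{\mathbf P}\Big(\eta_2^2+L_n^2\varepsilon_2^2+\delta_n+\inf_{f\in\mathcal F}\int|f-m|^2d\mu\Big),\tag{1}$$

where $\delta_n$ is determined by an entropy integral. We know of no better bound for general classes in this model. Later work on related models treats location, linear regression and density estimation (Chao and Dobriban (2023), Nietert and Kuhn (2026)), or nonparametric regression with a fraction of the sample replaced (Li and Neykov (2026)).

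The constant $L_n$ is the weak point of (1). It is infinite for regression trees and for neural networks with unrestricted weights. It grows polynomially in $n$ if $\mathcal F$ has to approximate rough functions well. In either case it is charged even if $m$ is constant.

In this paper we remove the Lipschitz condition and identify what replaces $L_n^2\varepsilon_2^2$. For arbitrary $\mu$, the answer involves the regularity of one comparison function and one truncated term, which cannot be avoided. If $\mu$ is known up to a constant factor, the answer is $K(\varepsilon_2,m)^2$, where

$$K(\varepsilon,m)^2=\inf_g\Big\{\int|g-m|^2d\mu+\operatorname{Lip}(g)^2\varepsilon^2\Big\}\tag{2}$$

is a version of Peetre's $K$-functional. The infimum runs over all Lipschitz functions on $\mathbb R^d$, so (2) does not involve $\mathcal F$.

The plain least squares estimate does not satisfy these bounds. Our estimate selects, at each of several tolerance levels, the smoothest function that fits the data nearly optimally, and then combines these functions by pointwise clipping. Several ingredients are borrowed:

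- Choosing the smoothest acceptable fit is the discrepancy principle of Morozov (1966).
- Comparing two functions only where they differ substantially is the idea of Amortila, Cao and Krishnamurthy (2024), who used it for covariate shift.
- Avoiding entropy integrals by means of nets is classical; see Yang and Barron (1999) and Rakhlin, Sridharan and Tsybakov (2017).
- The combination of levels follows Lepski (1990). See Jain, Orlitsky and Ravindrakumar (2022) for its use with unknown corruption levels.

Our results are statistical, and we do not claim that the estimates can be computed efficiently.

### 1.1 Notation

We write $u_+=\max\{u,0\}$ and $B^2=\sigma^2+\beta^2$. The norm of $L_2(\mu)$ is $\|\cdot\|_\mu$, and $\operatorname{Lip}(g)$ is the smallest Lipschitz constant of $g$.

For $z=(z_1,\dots,z_n)$ set $\|g\|_z^2=\frac1n\sum_ig(z_i)^2$. The true and the observed design give $\|g\|_X$ and $\|g\|_{\bar X}$. The smallest number of closed $\|\cdot\|_z$-balls of radius $u$ that cover $\mathcal F$ is $\mathcal N_2(u,\mathcal F,z)$. A set of functions is *$\delta$-separated on $z$* if $\|g-h\|_z^2>\delta$ for any two distinct members. All function classes are assumed regular enough for the suprema and selections below to be measurable.

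### 1.2 Outline

Section 2 contains the oracle inequalities and the lower bounds. Section 3 applies them to Sobolev classes. Section 4 contains the proofs.

## 2 Main results

Let $\mathcal F$ be any nonempty class of measurable functions $\mathbb R^d\to[-\beta,\beta]$. Choose $\delta>0$, $M\in\mathbb N$ and levels

$$0=r_0<r_1<\dots<r_M=2\beta\qquad\text{with } r_{k+1}\ge2r_k.$$

For $k=0,\dots,M-1$ put

$$\varphi_k(t)=\operatorname{sign}(t)\min\{(|t|-2r_k)_+,r_{k+1}\},\qquad\psi_k(t)=\min\{(|t|-6r_k)_+,r_{k+1}\}.$$

Both functions are 1-Lipschitz, and $\psi_k\le|\varphi_k|$. The estimate is defined in three steps.

*Step 1: nearly optimal fits.* Let $\mathcal G\subseteq\mathcal F$ be a maximal $\delta$-separated set on $\bar X$. For $g\in\mathcal F$ let $\tilde g$ be a nearest element of $\mathcal G$, so that $\|g-\tilde g\|_{\bar X}^2\le\delta$. These choices depend only on $\bar X_1,\dots,\bar X_n$. For $g\in\mathcal G$ set

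$$S_k(g)=\max_{u=\varphi_k(h-g),\ h\in\mathcal G}\ \frac1n\sum_{i=1}^n\Big(|\bar Y_i-g(\bar X_i)|^2-|\bar Y_i-(g+u)(\bar X_i)|^2-2r_k|u(\bar X_i)|\Big).$$

The choice $h=g$ shows that $S_k\ge0$. Let

$$\mathcal A_k=\{g\in\mathcal F:S_k(\tilde g)\le\min_{\mathcal G}S_k+9\delta\}.$$

*Step 2: the smoothest of them.* Let $\ell_k(g)\in[0,\infty]$ be the infimum of all $L\ge0$ with

$$\frac1n\sum_{i=1}^n\Big(\sup_{y\in\mathbb R^d}\big(|g(y)-g(\bar X_i)|-L|y-\bar X_i|\big)-2r_k\Big)_+^2\le4\delta.\tag{3}$$

By monotone convergence, (3) holds for every finite $L\ge\ell_k(g)$. Let $g_k$ minimize $\ell_k$ over $\mathcal A_k$. As is usual for least squares, we assume that a minimizer exists. It does if $\mathcal F$ is finite. It also does if $L$ is restricted to the multiples of a fixed positive number, and Theorem 1 then holds for such $L$ with the same proof.

*Step 3: clipping.* Set $v_0=g_0$. For $k\ge1$ let $v_k(x)$ be the point of $[g_k(x)-6r_k,\,g_k(x)+6r_k]$ nearest to $v_{k-1}(x)$. The estimate is $m_n=v_{M-1}$.

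For $M=1$, $S_0$ is the excess empirical $L_2$ risk on $\mathcal G$. In that case $m_n$ is simply the smoothest approximate least squares estimate.

For $f\in\mathcal F$ and $L\ge0$ define

$$e_{f,L}(x)=\sup_{y\in\mathbb R^d}\big(|f(y)-m(x)|-L|y-x|\big).$$

We always have $|f-m|\le e_{f,L}\le2\beta$. It is enough that one of $f$ and $m$ be regular, since

$$e_{f,L}=|f-m|\ \text{ if }\operatorname{Lip}(f)\le L,\qquad e_{f,L}\le\|f-m\|_\infty\ \text{ if }\operatorname{Lip}(m)\le L.\tag{4}$$

Finally, set

$$\Delta_i=|Y_i-\bar Y_i|+L|X_i-\bar X_i|+e_{f,L}(X_i),\qquad\omega_i=\sup_{g\in\mathcal F}|g(X_i)-g(\bar X_i)|.$$

Let $R$ be the smallest level $r_k$ with $\frac1n\sum_i(\Delta_i-r_k)_+^2\le\delta$, and let $R=r_M$ if there is none.

**Theorem 1.** *Assume (A1) and (A2). Suppose that*

$$\log\mathcal N_2\Big(\frac{\sqrt\delta}2,\{g\in\mathcal F:\|\psi_k(g-h)\|_z\le\rho\},z\Big)\le\frac{n\rho^2}{256B^2}\tag{5}$$

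*for all $\rho\ge\sqrt\delta$, $h\in\mathcal F$, $k<M$ and $z\in(\mathbb R^d)^n$. Put $\vartheta=\exp(-n\delta/(256B^2))$. Then for every $f\in\mathcal F$ and every $L\ge0$, with probability at least $1-9M\vartheta$,*

$$\int|m_n-m|^2d\mu\le c_1Z_n\qquad\text{and}\qquad\frac1n\sum_{i=1}^n|m_n(\bar X_i)-m(X_i)|^2\le c_1Z_n.$$

*Here $c_1$ is an absolute constant and*

$$Z_n=\eta_2^2+L^2\varepsilon_2^2+M\delta+\int e_{f,L}^2\,d\mu+\frac1n\sum_{i=1}^n\min\{\omega_i,R\}^2.$$

The estimate depends neither on $f$ and $L$ nor on the size of the errors. It does depend on $\delta$, and hence on an upper bound for $\sigma$.

**Remark 1.** With $M=1$, Theorem 1 gives both assertions of Theorem 1 of Fromkorth and Kohler (2009) for $m_n$, under their assumptions. Take $L=L_n$ and a nearly best approximation $f$. By (4) and $\omega_i\le L_n|X_i-\bar X_i|$, $Z_n$ is at most a constant times the expression in (1). Their sub-Gaussian condition gives (A1).

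Their entropy condition also gives (5). With $\beta>1$, a large constant $c'$ and a small constant $c''$, it requires

$$\frac{\sqrt n\rho^2}{\beta^2}\ge c'\int_{c''\rho^2/\beta^2}^{\rho}\sqrt{\log\mathcal N_2\big(u/(4\beta),\mathcal B,z\big)}\,du$$

for every ball $\mathcal B$ of $\mathcal F$ with radius $\rho\ge\sqrt\delta/2$. Only $\rho\le2\beta$ matters. For $c''\le1/4$ the range of integration contains $[\rho/2,\rho]$. Hence $\mathcal B$ is covered by $\exp(4n\rho^2/(c'^2\beta^4))$ balls of radius $\rho/2$ with centres in $\mathcal F$. Iterating gives

$$\log\mathcal N_2(\sqrt\delta/2,\mathcal B,z)\le6n\rho^2/(c'^2\beta^4),$$

which implies (5) for $c'\ge40\sqrt{1+\sigma^2}$.

Condition (5) is strictly weaker. For the bounded 1-Lipschitz functions on $[0,1]^d$ with $d\ge3$, it allows $\delta\asymp n^{-2/(2+d)}$, whereas the integral leads to $n^{-1/d}$.

**Remark 2.** If $\frac1n\sum_i\Delta_i^2\le\delta$, then $R=0$. The estimate with $M=1$ then keeps the error-free rate $\delta$, however irregular $\mathcal F$ is.

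Plain least squares does not. Let $d=1$, $\delta<1$ and $\mathcal F=\{0,g\}$ with $g(x)=\min\{\sqrt\delta+L_n|x|,1\}$. Let $X=1/L_n$, $Y=0$, $\bar X_i=0$ and $\bar Y_i=\sqrt\delta$. Least squares selects $g$ and has $L_2$ error 1, whereas $Z_n=2\delta$ for $f=0$ and $L=0$.

Logarithmically many levels also handle larger errors.

**Corollary 1.** *Assume (A1) and (A2), and let $m$ be Lipschitz. Let $\delta\le\beta^2$ satisfy $\log\mathcal N_2(\sqrt\delta/2,\mathcal F,z)\le n\delta/(256B^2)$ for all $z$. Choose $M=1+\lceil\log_2(2\beta/\sqrt\delta)\rceil$ and $r_k=2^{k-M}\cdot2\beta$ for $k\ge1$. Fix $f\in\mathcal F$ and put*

$$D_q=\eta_q+\operatorname{Lip}(m)\,\varepsilon_q+\|f-m\|_\infty.$$

*Then with probability at least $1-9M\vartheta$, for all $q\in(2,\infty]$,*

$$\int|m_n-m|^2d\mu\le5c_1\Big(M\delta+D_q^2\,(D_q^2/\delta)^{2/(q-2)}\Big).$$

*In particular, the error is at most $5c_1(M\delta+D_\infty^2)$.*

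**Proof.** Take $L=\operatorname{Lip}(m)$ and $r=D_q(D_q^2/\delta)^{1/(q-2)}$. By (4), the empirical $q$-norm of $(\Delta_i)$ is at most $D_q$. It follows that $\frac1n\sum_i(\Delta_i-r)_+^2\le\delta$. This is clear if $q=\infty$ or $D_q=0$, and otherwise follows from $(t-r)_+^2\le t^q/r^{q-2}$. Thus $R\le\max\{\sqrt\delta,2r\}$. Since $D_q^2\le\delta+r^2$, we get $Z_n\le(M+2)\delta+5r^2$. □

If the subgraphs of $\mathcal F$ have VC dimension $V$, one can take $\delta\asymp B^2V\log(n)/n$ (Györfi et al. (2002), Theorem 9.4). Corollary 1 therefore covers regression trees and truncated ReLU networks with unrestricted weights, for which (1) is void.

We next show that the last term of $Z_n$ and the factor $M$ are needed.

**Theorem 2.** *Let $d=1$, $t>0$, $0<b_1<\dots<b_N\le1$, and let $\tau>0$ satisfy $\tau\sum_kb_k^{-2}\le1/2$. There are Lipschitz functions $f_0,\dots,f_N$ and models $\mathbf P_0,\dots,\mathbf P_N$ satisfying (A1) and (A2) with $\beta=\sigma=1$, with the following properties.*

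- *Under $\mathbf P_k$ the regression function is $f_k$. Under $\mathbf P_0$ there are no additional errors.*
- *Under $\mathbf P_k$ with $k\ge1$, $\operatorname{Lip}(f_k)|X_i-\bar X_i|\le\sqrt\tau$. The variables $|Y_i-\bar Y_i|$ are independent, equal $b_j$ with probability $\tau/b_j^2$ for $j\le k$, and vanish otherwise.*
- *If $N=1$, then $f_1=0$, $0\le f_0\le b_1$, $\operatorname{Lip}(f_0)=b_1/t$ and $|X_i-\bar X_i|\le t$.*

*Every estimate with $\mathbf P_k\{\int|m_n-m|^2d\mu\ge b_k^2/8\}\le1/4$ for $k=1,\dots,N$ satisfies*

$$\mathbf P_0\Big\{\int|m_n-m|^2d\mu\ge N\tau/8\Big\}\ge1/2.$$

**Remark 3.** Let $N=1$ and $\mathcal F=\{f_0,0\}$, so that $L_n=b_1/t$. An estimate with error below $\tau/8$ on exact data must have an error of order $b_1^2$ under $\mathbf P_1$, although $m=0$ there. With $\eta^q=\mathbf E|Y_1-\bar Y_1|^q=\tau b_1^{q-2}$ we have

$$b_1^2=L_n^2t^2=\eta^2(\eta^2/\tau)^{2/(q-2)}.$$

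For $M=1$ and $\tau\asymp\delta$, the last term of $Z_n$ is at most $b_1^2$ and the other terms are of order $\delta$. So the last term is attained up to a constant. Taking $\tau\asymp M\delta$ shows that Corollary 1 is sharp up to a power of $M$.

**Remark 4.** Take the levels of Corollary 1, with $\delta\to0$ and $n\delta/\log M\to\infty$. Put $\tau=\delta/2$ and $b_k=A^k\sqrt{M\delta}$ for a constant $A\ge2$. Let $N$ be maximal with $b_N\le1$, so that $N\le M$ and $N\asymp M$.

Under $\mathbf P_k$ choose $f=f_k$ and $L=\operatorname{Lip}(f_k)$. By Chebyshev's inequality, with probability tending to one, $\eta_2^2\le M\delta$ and at most $n\delta/b_k^2$ of the errors in $Y$ equal $b_k$. Then $R\le4b_{k-1}$ and $Z_n\le19b_k^2/A^2$. For large $A$, Theorem 2 shows that *any* estimate obeying the conclusion of Theorem 1 has an error of order at least $M\delta$ on exact data.

The obstruction in Theorem 2 comes from ignorance of $\mu$. Assume now that a probability measure $\lambda$ and a number $\kappa\ge1$ are known with

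$$\lambda/\kappa\le\mu\le\kappa\lambda.\tag{6}$$

The standard example is a density on $[0,1]^d$ that is bounded away from zero and infinity.

Let $f_1,\dots,f_J:\mathbb R^d\to[-\beta,\beta]$ be a $\sqrt\delta$-cover of $\mathcal F$ in $L_2(\lambda)$, and put $\tau_j=4^j\delta$ for $j\ge0$. Let $f_{i,j}$ have the smallest Lipschitz constant among all $g:\mathbb R^d\to[-\beta,\beta]$ with $\|g-f_i\|_\lambda^2\le\tau_j$. It exists by the density of Lipschitz functions and the Arzelà–Ascoli theorem.

Let $m_{n,j}$ be the estimate of Theorem 1 for the class $\{f_{1,j},\dots,f_{J,j}\}$, with $M=1$ and with $33\kappa\tau_j$ in place of $\delta$. Put $\rho_j=(39c_1\kappa^2\tau_j)^{1/2}$ and

$$\hat\jmath=\min\{j:\|m_{n,j}-m_{n,l}\|_\lambda\le2\rho_l\text{ for all }l\ge j\},\qquad m_n^*=m_{n,\hat\jmath}.$$

Only finitely many indices matter, since all functions are bounded by $\beta$.

**Theorem 3.** *Assume (A1), (A2), (6) and $\log J\le n\delta/(256B^2)$. Then with probability at least $1-20\vartheta$,*

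$$\int|m_n^*-m|^2d\mu\le c_2\kappa^4\Big(\eta_2^2+K(\varepsilon_2,m)^2+\delta+\inf_{f\in\mathcal F}\int|f-m|^2d\mu\Big),$$

*where $c_2$ is an absolute constant.*

Neither $m$ nor the members of $\mathcal F$ have to be continuous. If $m$ is Lipschitz, then $K(\varepsilon_2,m)\le\operatorname{Lip}(m)\varepsilon_2$. If $\mathcal F$ is an $L_n$-Lipschitz class, then $K(\varepsilon_2,m)^2$ is at most the sum of the second and fourth terms of (1).

The $K$-functional is the right quantity for each individual regression function.

**Theorem 4.** *Let $\mu$ be atomless, let $m:\mathbb R^d\to[-\beta,\beta]$ be measurable, and let $\varepsilon>0$. There is a function $m'$ with $|m'|\le\beta$ and $K(\varepsilon,m')\le4K(\varepsilon,m)$, and there are two models with design measure $\mu$ and standard normal noise, both satisfying (A2):*

- *in the first, the regression function is $m$, $\eta_2=0$ and $\mathbf E\varepsilon_2^2\le\varepsilon^2$;*
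- *in the second, the regression function is $m'$ and there are no additional errors.*

*Every estimate has, in at least one of them, an $L_2$ error of at least $K(\varepsilon,m)^2/12$ with probability at least $1/2$. If an estimate is consistent in the second model, then its $L_2$ error in the first converges in probability to a limit of at least $K(\varepsilon,m)^2/3$.*

Thus the term $K(\varepsilon_2,m)^2$ cannot be improved by more than a constant factor, even if $\mu$ is known and $\mathcal F=\{m,m'\}$.

## 3 Application to Sobolev classes

For $2\le p\le\infty$, let $\mathcal W_p$ be the set of weakly differentiable functions $m:[0,1]^d\to[-1,1]$ with $\|\nabla m\|_{L_p}\le1$, extended by zero outside the cube. Let $X$ be uniform on the cube, and let $Y-m(X)$ be standard normal and independent of $X$. Write $\mathcal P(p,\varepsilon,\eta)$ for the set of such models that satisfy (A2), $m\in\mathcal W_p$, $\mathbf E\varepsilon_2^2\le\varepsilon^2$ and $\mathbf E\eta_2^2\le\eta^2$.

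**Theorem 5.** *For $\varepsilon,\eta\in[0,1]$ and all sufficiently large $n$,*

$$\inf_{m_n}\sup_{\mathcal P(p,\varepsilon,\eta)}\mathbf E\int|m_n-m|^2d\mu\ \asymp\ n^{-\frac2{2+d}}+\eta^2+\varepsilon^\gamma,\qquad\gamma=\begin{cases}\dfrac{2p}{p+2},&p\le d,\\[2mm]2-\dfrac{4d}{p(d+2)},&p>d.\end{cases}$$

*The constants depend only on $d$ and $p$. One estimate attains the upper bound for all $p$, $\varepsilon$ and $\eta$ simultaneously.*

**Remark 5.** No single class $\mathcal F$ gives this through (1). Let $d\ge2$ and $L_n\ge1$. The construction in Section 4.7, together with (15), shows that $\sup_{m\in\mathcal W_2}K(t,m)^2\ge ct$ for $t\le1$, with some $c\in(0,1]$. Taking $t=c/(2L_n^2)$ shows that an $L_n$-Lipschitz class has worst-case approximation error at least $c^2/(4L_n^2)$ on $\mathcal W_2$.

So (1) can yield the error-free rate on $\mathcal W_2$ only if $L_n^2\gtrsim n^{2/(2+d)}$. For $\varepsilon=n^{-1/(2+d)}$ and $\eta=0$, the bound (1) then does not tend to zero, even for Lipschitz $m$. Theorem 5 gives $n^{-1/(2+d)}$ on $\mathcal W_2$ and $n^{-2/(2+d)}$ on $\mathcal W_\infty$.

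## 4 Proofs

### 4.1 Preliminaries to the proof of Theorem 1

In this subsection and the next we assume (5). We may also assume $\vartheta\le1/9$, since otherwise Theorem 1 is trivial. In particular, $n\delta\ge8\beta^2$.

The first lemma is deterministic.

**Lemma 1.** *For all $f\in\mathcal F$ and all $x$, we have $|m_n(x)-f(x)|\le13\max_{k<M}\psi_k(g_k(x)-f(x))$.*

**Proof.** We suppress $x$. Let $u_k=(|g_k-f|-6r_k)_+$ be the distance from $f$ to the $k$-th clipping interval. Then

$$|v_k-f|\le u_k+12r_k,\qquad|v_k-f|\le\max\{|v_{k-1}-f|,u_k\}\quad(k\ge1).$$

The second inequality holds because $v_k$ either lies between $v_{k-1}$ and $f$ or is the point of the interval nearest to $f$.

The maximum in the assertion is $P=\max_k\min\{u_k,r_{k+1}\}$. Let $j$ be the smallest index such that $u_k\le r_{k+1}$ for all $k\ge j$. Since $u_{M-1}\le2\beta$, we have $j\le M-1$. Then $u_k\le P$ for $k\ge j$. Also $r_j\le P$, because either $j=0$ or $u_{j-1}>r_j$. The first inequality gives $|v_j-f|\le13P$, and the second carries this bound to $v_{M-1}$. □

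**Lemma 2.** *Let $\mathcal H\subseteq\mathcal F$ be $\delta$-separated on $z$. Let $f\in\mathcal F$, $k<M$ and $s_h\ge\|\psi_k(h-f)\|_z$ for $h\in\mathcal H$. Then*

$$\sum_{h\in\mathcal H}\exp\Big(-\frac{n(s_h^2+\delta)}{128B^2}\Big)\le2\vartheta.$$

**Proof.** A ball of radius $\sqrt\delta/2$ contains at most one element of $\mathcal H$. By (5), at most $\vartheta^{-j}$ elements satisfy $(j-1)\delta\le s_h^2<j\delta$. Each of them contributes at most $\vartheta^{2j}$. Now sum over $j\ge1$. □

The next lemma is a localized form of the symmetrization argument behind Theorem 11.2 in Györfi et al. (2002).

**Lemma 3.** *Fix $f\in\mathcal F$ and $k<M$, and put $u_g=\psi_k(g-f)$. With probability at least $1-4\vartheta$,*

$$\|u_g\|_\mu\le9\|u_g\|_X+18\sqrt\delta\qquad\text{for all }g\in\mathcal F.$$

**Proof.** Let $N=\lfloor n/2\rfloor$, and write

$$[u]_1^2=\frac1n\sum_{i=1}^Nu(X_i)^2,\qquad[u]_2^2=\frac1n\sum_{i=1}^Nu(X_{N+i})^2.$$

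It suffices to bound the probability of

$$E_1=\{\exists g:\|u_g\|_\mu>9[u_g]_1+18\sqrt\delta\}.$$

Condition on $X_1,\dots,X_N$ and, on $E_1$, fix such a $g$. The variable $[u_g]_2^2$ has mean at least $\|u_g\|_\mu^2/3$ and variance at most $2\beta^2\|u_g\|_\mu^2/n$. Since $\|u_g\|_\mu^2>324\delta$, Chebyshev's inequality gives $[u_g]_2\ge\|u_g\|_\mu/3$ with probability at least $1/2$. Hence $\mathbf P(E_1)\le2\mathbf P(E_2)$, where

$$E_2=\{\exists g:[u_g]_2>3[u_g]_1+6\sqrt\delta\}.$$

Exchange $X_i$ and $X_{N+i}$ with probability $1/2$, independently for $i\le N$. This changes neither $\mathbf P(E_2)$ nor $\|\cdot\|_X$. Condition on the sample before the exchanges, and let $\mathcal H\subseteq\mathcal F$ be a maximal $\delta$-separated set on it.

On $E_2$, some $h\in\mathcal H$ satisfies $[u_h]_2>3[u_h]_1+2\sqrt\delta$. Put $s_h=\|u_h\|_X$. At most one sample point is unused, so $s_h^2\le[u_h]_1^2+[u_h]_2^2+\delta/2$. Therefore

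$$[u_h]_2^2-[u_h]_1^2>\tfrac45\big([u_h]_1^2+[u_h]_2^2+\delta\big)\ge\tfrac25(s_h^2+\delta).$$

For fixed $h$, the left side is a Rademacher sum whose squared coefficients add up to at most $4\beta^2s_h^2/n$. By Hoeffding's inequality, it exceeds the right side with probability at most $\exp(-n(s_h^2+\delta)/(50\beta^2))$. Lemma 2 gives $\mathbf P(E_2)\le2\vartheta$. □

We also need a reverse bound for a single function $u$ with $|u|\le2\beta$:

$$\mathbf P\{\|u\|_X^2>2\|u\|_\mu^2+\tau\}\le\exp(-n\tau/(4\beta^2))\qquad(\tau>0).\tag{7}$$

This follows from Markov's inequality, because $U=u(X)^2/(4\beta^2)\in[0,1]$ satisfies $\mathbf Ee^U\le e^{2\mathbf EU}$.

### 4.2 Proof of Theorem 1

Write $e=e_{f,L}$, $d_i=|X_i-\bar X_i|$, $W_i=Y_i-m(X_i)$ and $D^2=\frac1n\sum_i\Delta_i^2$. For $t\ge0$ put

$$\chi_k(t)=\min\{(t-r_k)_+,r_{k+1}\},\qquad H_k=\frac1n\sum_{i=1}^n(\Delta_i-r_k)_+\,\chi_k(\Delta_i).$$

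Since $\chi_k(t)\le2\min\{(t-r_k)_+,r_{k+1}-r_k\}$, we have $\sum_k\chi_k(t)\le2t$. Hence

$$\sum_kH_k\le2D^2,\qquad\sum_k\chi_k(t)^2\le2t^2.\tag{8}$$

Below, $\langle\cdot,\cdot\rangle$ is the normalized inner product on $\mathbb R^n$, with functions evaluated at $\bar X_1,\dots,\bar X_n$. We write $|u|_1=\frac1n\sum_i|u(\bar X_i)|$.

*Step 1: the good event.* Condition on all $X_i$ and $\bar X_i$. Then $\mathcal G$ and $\tilde f$ are fixed. By (A2), the $W_i$ are still independent and still satisfy the bound in (A1). For fixed $u$, the inequality

$$|\langle W,u\rangle|\le(\|u\|_{\bar X}^2+\delta)/8\tag{9}$$

therefore fails with probability at most $2\exp(-n(\|u\|_{\bar X}^2+\delta)/(128B^2))$. Apply Lemma 2 with centre $\tilde f$. Outside an event of probability $4M\vartheta$, (9) holds for all $u=\varphi_k(h-\tilde f)$ with $h\in\mathcal G$ and $k<M$.

We also require the conclusion of Lemma 3 for every $k$, and $\|e\|_X^2\le2\|e\|_\mu^2+\delta$. By (7), all of this holds with probability at least $1-9M\vartheta$. The rest of the proof is deterministic. Note that

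$$D^2\le3\big(\eta_2^2+L^2\varepsilon_2^2+2\|e\|_\mu^2+\delta\big).\tag{10}$$

*Step 2: the error at the observed design.* Decompose

$$\bar Y_i-\tilde f(\bar X_i)=W_i+(f-\tilde f)(\bar X_i)+\xi_i,\qquad\xi_i=\bar Y_i-Y_i+m(X_i)-f(\bar X_i).$$

The definition of $e$ gives $|\xi_i|\le\Delta_i$. For $0\le a\le r_{k+1}$ we have

$$2a\Delta_i\le2r_ka+a^2/4+4(\Delta_i-r_k)_+\chi_k(\Delta_i),$$

as one checks separately for $\Delta_i-r_k\le r_{k+1}$ and $\Delta_i-r_k>r_{k+1}$. Moreover, $2|\langle f-\tilde f,u\rangle|\le\|u\|_{\bar X}^2/4+4\delta$. Together with (9), this gives for every $u=\varphi_k(h-\tilde f)$ with $h\in\mathcal G$

$$2|\langle\bar Y-\tilde f,u\rangle|\le\tfrac34\|u\|_{\bar X}^2+2r_k|u|_1+5\delta+4H_k.\tag{11}$$

The expression maximized in $S_k(g)$ equals $2\langle\bar Y-g,u\rangle-\|u\|_{\bar X}^2-2r_k|u|_1$. So (11) yields

$$S_k(\tilde f)\le5\delta+4H_k.\tag{12}$$

Now let $g\in\mathcal G$ and $u=\varphi_k(g-\tilde f)$. The choice $h=\tilde f$ in $S_k(g)$ produces the correction $-u$. Using $t\varphi_k(t)\ge\varphi_k(t)^2+2r_k|\varphi_k(t)|$ and (11), we obtain

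$$\begin{aligned}S_k(g)&\ge-2\langle\bar Y-\tilde f,u\rangle+2\langle g-\tilde f,u\rangle-\|u\|_{\bar X}^2-2r_k|u|_1\\&\ge\tfrac14\|u\|_{\bar X}^2-5\delta-4H_k.\end{aligned}$$

Since $g_k\in\mathcal A_k$, (12) gives $S_k(\tilde g_k)\le14\delta+4H_k$. Hence $\|\varphi_k(\tilde g_k-\tilde f)\|_{\bar X}^2\le76\delta+32H_k$. Removing the two tildes changes the norm by at most $2\sqrt\delta$, so

$$\Phi_k:=\|\varphi_k(g_k-f)\|_{\bar X}^2\le160\delta+64H_k.\tag{13}$$

By Lemma 1 and $\psi_k\le|\varphi_k|$,

$$\frac1n\sum_{i=1}^n|m_n(\bar X_i)-m(X_i)|^2\le338\sum_k\Phi_k+2D^2.$$

The second assertion now follows from (8), (10) and (13).

*Step 3: levels with $r_k\ge R$.* Here $H_k\le\frac1n\sum_i(\Delta_i-r_k)_+^2\le\delta$. By (12) and $S_k\ge0$, we get $f\in\mathcal A_k$. Comparing both values of $f$ with $m(X_i)$ gives, for every $y$,

$$|f(y)-f(\bar X_i)|\le2e(X_i)+L|y-X_i|+Ld_i\le2\Delta_i+L|y-\bar X_i|.\tag{14}$$

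Thus $f$ satisfies (3) with this $L$. Since $\ell_k(g_k)\le\ell_k(f)$, so does $g_k$. Taking $y=X_i$ in (3), we find numbers $\zeta_i\ge0$ with $\frac1n\sum_i\zeta_i^2\le4\delta$ and

$$|g_k(X_i)-g_k(\bar X_i)|\le Ld_i+2r_k+\zeta_i.$$

Combining this with the first inequality of (14) at $y=X_i$ gives

$$|g_k-f|(X_i)-6r_k\le\big(|g_k-f|(\bar X_i)-2r_k\big)+\zeta_i+2(\Delta_i-r_k).$$

The map $t\mapsto\min\{t_+,r_{k+1}\}$ is nondecreasing and subadditive. Therefore

$$\|\psi_k(g_k-f)\|_X^2\le3\Phi_k+24\delta.$$

*Step 4: levels with $r_k<R$.* Here we use $|g_k-f|(X_i)\le|g_k-f|(\bar X_i)+2\omega_i$. It gives

$$\psi_k(g_k-f)(X_i)\le|\varphi_k(g_k-f)(\bar X_i)|+\min\{2(\omega_i-r_k)_+,r_{k+1}\}.$$

The last term is at most $2\chi_k(\min\{\omega_i,R\})$. This is clear for $\omega_i\le R$. For $\omega_i>R$, it holds because $R\ge r_{k+1}$ implies $\chi_k(R)\ge r_{k+1}/2$. Hence

$$\|\psi_k(g_k-f)\|_X^2\le2\Phi_k+\frac8n\sum_{i=1}^n\chi_k(\min\{\omega_i,R\})^2.$$

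*Step 5: conclusion.* Steps 3 and 4, with (8) and (13), give

$$\sum_k\|\psi_k(g_k-f)\|_X^2\le504M\delta+384D^2+\frac{16}n\sum_{i=1}^n\min\{\omega_i,R\}^2.$$

By Lemmas 1 and 3,

$$\|m_n-m\|_\mu^2\le2\|e\|_\mu^2+338\sum_k\big(162\|\psi_k(g_k-f)\|_X^2+648\delta\big).$$

Together with (10), this proves the first assertion. The value $c_1=2\cdot10^8$ is admissible. □

### 4.3 Proof of Theorem 2

Put $t_0=0$, $t_1=t$ and $t_{k+1}=(1+\tau^{-1/2})t_k$ for $k\ge1$. Set $f_k(t_j)=0$ for $j\le k$ and $f_k(t_j)=b_j$ for $j>k$. Interpolate linearly, and extend by constants outside $[0,t_N]$. For $k\ge1$ this gives $\operatorname{Lip}(f_k)\le\sqrt\tau/t_k$.

In every model the observations are independent copies of one and the same pair $(\bar X,\bar Y)$. The variable $\bar X$ equals $t_j$ with probability $\tau/b_j^2$ for $j\ge1$, and equals 0 otherwise. The response is $\bar Y=f_0(\bar X)+W$, with $W$ standard normal and independent of $\bar X$.

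Under $\mathbf P_0$ let $(X,Y)=(\bar X,\bar Y)$. Under $\mathbf P_k$ let $X=t_k$ if $\bar X=0$ and $X=\bar X$ otherwise, and let $Y=f_k(X)+W$. The listed properties are immediate, and $\mu(\{t_k\})\ge1/2$ under $\mathbf P_k$.

If $|m_n(t_k)|\ge b_k/2$, the $L_2$ error under $\mathbf P_k$ is at least $b_k^2/8$. So this event has probability at most $1/4$, and its probability is the same in all models. By Markov's inequality, with probability at least $1/2$ we have $|m_n(t_k)|<b_k/2$ for at least $N/2$ indices $k$. Each such index contributes at least $(\tau/b_k^2)(b_k/2)^2=\tau/4$ to the $L_2$ error under $\mathbf P_0$. □

### 4.4 Proof of Theorem 3

We may assume $\vartheta\le1/2$. Put $a=\inf_{f\in\mathcal F}\|f-m\|_\mu$, $K=K(\varepsilon_2,m)$ and $V=\eta_2^2+K^2+\delta+a^2$. Let $i$ minimize $\|f_i-m\|_\lambda$. By (6),

$$\|f_i-m\|_\lambda\le\sqrt\kappa\,a+\sqrt\delta.$$

The functions $h_j=f_{i,j}$ and the constants $L_j=\operatorname{Lip}(h_j)$ are deterministic. For each $j$, apply Theorem 1 to $m_{n,j}$ with $f=h_j$ and $L=L_j$. Condition (5) holds by the assumption on $J$. Apply also (7) to $h_j-m$ with $\tau=\tau_j$. The exceptional events have total probability at most $10\sum_j\vartheta^{4^j}\le20\vartheta$, and we work outside them.

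Let $j^*$ be the smallest index with $\tau_{j^*}\ge6\kappa V$. Since $V\ge\delta$, we have $\tau_{j^*}\le24\kappa V$. Choose a Lipschitz function $g$ with

$$\|g-m\|_\mu^2+\operatorname{Lip}(g)^2\varepsilon_2^2\le K^2+\delta.$$

After truncation we may assume $|g|\le\beta$. For $j\ge j^*$,

$$\|g-f_i\|_\lambda^2\le3\big(\kappa(K^2+\delta)+\kappa a^2+\delta\big)\le6\kappa V\le\tau_j.$$

Hence $L_j\le\operatorname{Lip}(g)$, and so $L_j^2\varepsilon_2^2\le\tau_j$. Also $\|f_i-m\|_\lambda^2\le\tau_j$. This gives $\|h_j-m\|_\mu^2\le4\kappa\tau_j$ and $\|h_j-m\|_X^2\le9\kappa\tau_j$. By (4),

$$\frac1n\sum_{l=1}^n\Delta_l^2\le3(\tau_j+\tau_j+9\kappa\tau_j)\le33\kappa\tau_j.$$

Thus $R=0$ and $Z_n\le39\kappa\tau_j$. Theorem 1 and (6) now give $\|m_{n,j}-m\|_\lambda\le\rho_j$ for every $j\ge j^*$.

It follows that $\hat\jmath\le j^*$ and $\|m_n^*-m\|_\lambda\le3\rho_{j^*}$. Consequently

$$\|m_n^*-m\|_\mu^2\le9\kappa\rho_{j^*}^2\le8424\,c_1\kappa^4V.\qquad\square$$

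### 4.5 Preliminaries to the proofs of Theorems 4 and 5

Call a measurable map $T:\mathbb R^d\to\mathbb R^d$ an *$\varepsilon$-exchange* if it preserves $\mu$, $T\circ T$ is the identity, and $\int|x-Tx|^2\mu(dx)\le\varepsilon^2$. For such a map and any Lipschitz $g$, we have $\|m-m\circ T\|_\mu\le2\|g-m\|_\mu+\operatorname{Lip}(g)\varepsilon$. Hence

$$\|m-m\circ T\|_\mu^2\le5K(\varepsilon,m)^2.\tag{15}$$

The next lemma is a converse. Its proof matches pairs of points at which the Lipschitz condition is violated. This device is known from property testing on finite sets; see Berman, Raskhodnikova and Yaroslavtsev (2014). The proof also uses the extension formula of McShane (1934).

**Lemma 4.** *If $\mu$ is atomless, $|m|\le\beta$ and $\varepsilon>0$, then some $\varepsilon$-exchange $T$ satisfies $\|m-m\circ T\|_\mu^2\ge K(\varepsilon,m)^2/3$.*

**Proof.** We may assume $K=K(\varepsilon,m)>0$. Put $L=K/(\sqrt2\varepsilon)$. By (2), every $L$-Lipschitz function $g$ satisfies $\|g-m\|_\mu\ge K/\sqrt2$.

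Fix $\alpha\in(0,\varepsilon/2)$. Choose finitely many disjoint Borel sets $C_j$ with masses $p_j>0$ and $\sum_jp_j\ge1-\alpha^2$. Choose them so that the diameter of each set, and the oscillation of $m$ on it, are at most $\alpha$. Pick $x_j\in C_j$ and put

$$y_j=m(x_j),\qquad w_{jk}=(|y_j-y_k|-L|x_j-x_k|)_+.$$

Go through the pairs $\{j,k\}$ with $w_{jk}>0$ in order of nonincreasing weight. At each pair, let $\pi_{jk}=\pi_{kj}$ be the smaller of the masses that remain in $C_j$ and $C_k$, and subtract it from both. Set $\pi_{jk}=0$ for all other pairs. Let $u_j$ be the weight of the pair at which the mass of $C_j$ is used up, and let $u_j=0$ if this never happens.

After a pair has been treated, at least one of its two sets is used up. A set that is used up has given all its mass to pairs of weight at least $u_j$. Therefore

$$w_{jk}\le\max\{u_j,u_k\},\qquad p_ju_j^2\le\sum_k\pi_{jk}w_{jk}^2.$$

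Let $g(x)=\min_k(y_k+u_k+L|x-x_k|)$, truncated to $[-\beta,\beta]$. This function is $L$-Lipschitz, and the first inequality gives $|g(x_j)-y_j|\le u_j$. Put

$$Q=\sum_{j,k}\pi_{jk}|y_j-y_k|^2,\qquad C=\sum_{j,k}\pi_{jk}|x_j-x_k|^2.$$

The second inequality yields

$$K/\sqrt2\le\|g-m\|_\mu\le\sqrt Q+(L+1+2\beta)\alpha.$$

In particular, $Q$ and $C$ are positive for small $\alpha$. Only pairs with $w_{jk}>0$ carry mass, so $Q\ge L^2C$. With $\theta=\min\{1,(\varepsilon-2\alpha)^2/C\}$ we obtain

$$\sqrt{\theta C}\le\varepsilon-2\alpha,\qquad\sqrt{\theta Q}\ge\min\{\sqrt Q,L(\varepsilon-2\alpha)\}\ge K/\sqrt2-O(\alpha).$$

Since $\mu$ is atomless, there are disjoint Borel sets $C_{jk}\subseteq C_j$ of mass $\theta\pi_{jk}$. Any two atomless standard Borel probability spaces are related by a measure-preserving Borel isomorphism (Kechris (1995), Theorem 17.41). For $j<k$ with $\pi_{jk}>0$, let $T$ be such a map from $C_{jk}$ onto $C_{kj}$, and its inverse on $C_{kj}$. Elsewhere let $T$ be the identity.

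By Minkowski's inequality, $T$ is an $\varepsilon$-exchange and $\|m-m\circ T\|_\mu\ge\sqrt{\theta Q}-2\alpha$. For small $\alpha$ this is at least $K/\sqrt3$. □

### 4.6 Proof of Theorem 4

Take $T$ from Lemma 4 and put $m'=m\circ T$. By (15),

$$K(\varepsilon,m')\le K(\varepsilon,m)+\|m-m'\|_\mu\le4K(\varepsilon,m).$$

In the first model let $\bar X_i=TX_i$ and $\bar Y_i=Y_i=m(X_i)+W_i$. Then $\bar X_i$ has law $\mu$ and $\bar Y_i=m'(\bar X_i)+W_i$. So the observations have the same law in both models. Both assertions follow from the triangle inequality and $\|m-m'\|_\mu^2\ge K(\varepsilon,m)^2/3$. □

### 4.7 Proof of Theorem 5

Here $c$ and $C$ denote positive constants that depend only on $d$ and $p$. We use three known facts.

- $\mathcal W_2$ has a $u$-cover in $L_2$ with at most $\exp(Cu^{-d})$ elements (Birman and Solomjak (1967)).
- For $m\in\mathcal W_p$ there is a function $G\ge0$ with $\|G\|_{L_p}\le C$ such that $|m(x)-m(y)|\le|x-y|(G(x)+G(y))$ for all $x,y$ in the cube outside a null set (Hajłasz (1996)).
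- For $p>d$, Morrey's inequality gives $|m(x)-m(y)|\le C|x-y|^{1-d/p}$, again outside a null set.

*Upper bound.* Apply Theorem 3 with $\mathcal F=\mathcal W_2\supseteq\mathcal W_p$, $\lambda=\mu$, and $\delta$ a sufficiently large multiple of $n^{-2/(2+d)}$. This estimate does not depend on $p$, $\varepsilon$ or $\eta$. The exceptional event contributes at most $80\vartheta\le C\delta$ to the expected error. Since $\gamma\le2$, Jensen's inequality reduces the claim to

$$K(t,m)^2\le Ct^\gamma\qquad(m\in\mathcal W_p,\ t>0).$$

For $p=\infty$ this is clear. For $p<\infty$, by Lemma 4 it suffices to bound $\|U\|_{L_2}^2$, where $U=|m-m\circ T|$ and $T$ is a $t$-exchange.

Define $r$ by $1/r=1/2+1/p$. The second fact and Hölder's inequality give $\|U\|_{L_r}\le Ct$. Since $U\le2$, it follows that $\|U\|_{L_2}^2\le Ct^r$. As $r=2p/(p+2)$, this settles the case $p\le d$.

For $p>d$, put $\alpha=1-d/p$. The third fact gives $\|U\|_{L_{2/\alpha}}\le Ct^\alpha$. For $\theta=d/(d+2)$ we have $\theta/r+(1-\theta)\alpha/2=1/2$. Hence

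$$\|U\|_{L_2}\le\|U\|_{L_r}^\theta\|U\|_{L_{2/\alpha}}^{1-\theta}\le Ct^{\theta+(1-\theta)\alpha}=Ct^{\gamma/2}.$$

*Lower bound.* It suffices to obtain each of the three terms separately. The term $n^{-2/(2+d)}$ is the error-free minimax lower bound for bounded Lipschitz functions (Stone (1982); Györfi et al. (2002), Theorem 3.2 and its proof). For the term $\eta^2$, note that $m=0$ with $\bar Y_i=Y_i+\eta$ cannot be distinguished from $m=\eta$ without errors.

For the last term, let $\varepsilon>0$ and put

$$s=\min\{p,d\},\qquad t=2^{-d-2}\varepsilon^{2/(s+2)},\qquad N=\lceil t^{s-d}\rceil.$$

Then $t^s\le Nt^d\le2t^s\le2^{-d-1}$. So the unit cube contains $N$ disjoint pairs of adjacent cubes of side $t$. Let $T$ interchange the two cubes of each pair by translation. Since $2Nt^{d+2}\le4t^{s+2}\le\varepsilon^2$, the map $T$ is an $\varepsilon$-exchange.

On the first cube of each pair, let $m(x)$ be $t^{-s/p}/2$ times the distance from $x$ to the boundary of that cube. Let $m=0$ elsewhere. Then

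$$\|\nabla m\|_{L_p}\le\tfrac12t^{-s/p}(2t^s)^{1/p}\le1,$$

so both $m$ and $m\circ T$ belong to $\mathcal W_p$. Moreover,

$$\|m-m\circ T\|_\mu^2\ge c\,t^{2-2s/p}\,t^s\ge c\,\varepsilon^\gamma.$$

As in Section 4.6, the two functions give rise to observations with the same law. Hence the minimax risk is at least $c\varepsilon^\gamma$. □
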